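# Curve Reconstruction under Unknown Normal Noise and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth closed plane curve is sampled $n$ times. Each sample is moved along the normal by an offset drawn from a single unknown law with mean zero, fixed positive variance, and amplitude below the minimum local feature size. An adversary then replaces $k$ samples, at most a small constant fraction. Given $k$ and a priori bounds on the model, our algorithm computes in $O(n\log^2 n)$ time a polygon whose errors in position and direction are $O(\sqrt{\ln n/n}+k/n)$ with probability at least $1-1/n$. At this confidence, the bound is optimal for the worst noise law. If the algorithm is told that the law is symmetric, it adapts to the law. For each symmetric log-concave law, its error bounds are then within a factor $O(\sqrt{\ln n})$ of the best possible for an algorithm that knows the law. For uniform noise they are within a constant factor.

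## 1 Introduction

In curve reconstruction we receive points sampled from an unknown smooth closed curve $F$, and we must output a polygon that approximates $F$ in position, direction and topology. For samples lying on $F$, the crust of Amenta, Bern and Eppstein [4] and the NN-crust of Dey and Kumar [9] solve the problem.

Cheng, Funke, Golin, Kumar, Poon and Ramos [7] treated noise that stays fixed as the number $n$ of samples grows. They scale the minimum local feature size to 1 and move each sample along the normal by a uniform offset in $[-\delta,\delta]$, where $\delta\le 1/625$. Up to logarithmic factors, their cubic-time algorithm has distance error $n^{-1/8}$ and angular error $n^{-1/48}$. They exclude outliers, and they ask whether more general noise can be analyzed.

Most later progress was made in statistics. For uniform normal noise of known amplitude, Genovese, Perone-Pacifico, Verdinelli and Wasserman [13] obtained distance error $O((\ln n/n)^{2/3})$ for curves, with an estimator that is not computationally tractable. This is the best earlier bound we know for that noise. For samples uniform in a tube around a $C^2$ curve, Aizenbud and Sober [3] gave an algorithm with errors about $n^{-2/5}$ in position and $n^{-1/5}$ in direction. Aamari and Levrard [2] and Puchkin and Spokoiny [18] allow general noise laws, but their bounds tend to zero only if the amplitude does. Isotropic noise leads to different problems [12, 14, 17]. Outliers have been studied as uniform clutter around noiseless samples [1], and in adversarial form for topological inference [19].

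We handle an arbitrary unknown law of the normal offset, together with adversarial outliers. The law must be the same all along the curve, with mean zero, positive variance and amplitude less than 1. It may be skewed, and it need not have a density. The table compares the bounds, omitting logarithmic factors and constants that depend on the model.

| | noise law | outliers | distance error | angular error | time |
|---|---|---|---|---|---|
| [7] | uniform, $\delta\le1/625$ | none | $n^{-1/8}$ | $n^{-1/48}$ | $n^3$ |
| [13] | uniform, $\delta<1$ | none | $n^{-2/3}$ | – | – |
| here | any law as above | $k\le cn$ | $n^{-1/2}+k/n$ | $n^{-1/2}+k/n$ | $n$ |
| here | uniform, $0<\delta<1$ | $k\le\sqrt n$ | $(k+1)^{3/5}n^{-4/5}$ | $(k+1)^{1/5}n^{-3/5}$ | $n$ |

The last two rows are tight. The last row is one case of a bound that holds for every symmetric law, and that the algorithm attains knowing that the law is symmetric but not which law it is. We prove that this bound is optimal within a factor $O(\sqrt{\ln n})$ for each symmetric log-concave law.

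The algorithm uses the fact that normal noise crowds the samples on the inner side of a bend. At offset $t$ from a point of curvature $\kappa$, their density carries a factor $1/(1+t\kappa)$. This link between curvature and transverse moments is known from the principal curves of Hastie and Stuetzle [15]; see Duchamp and Stuetzle [10]. It also explains why we can go below the $\Omega(n^{-2/3})$ lower bound stated in [13]. The proof of that bound takes the samples to be uniform by area in the tube, which removes the factor.

Our main new step turns this link into a monotone test for normal lines, and combines it with quantiles of the offsets in an iteration that contracts for every admissible law. Adapting to an unknown symmetric law has precedents in one-dimensional location estimation, by Compton and Valiant [8] and, using gaps between quantiles, by Wang and Gao [20]. Our initial curve uses pruning followed by NN-crust, as in [7].

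Sections 2 and 3 give the model and the algorithm. Section 4 states the results and outlines the proof, and Section 5 collects two tools. Sections 6–8 analyze the steps of the algorithm. Section 9 proves the lower bounds, Section 10 proves the Main Theorem, and Section 11 lists open problems.

## 2 Sampling and noise model

Let $\gamma(s)$ be the counterclockwise arc-length parametrization of $F$, and let $N(s)$ be the outward unit normal. A sample is the point
$$X=\gamma(S)+T\,N(S).$$
We fix a constant $K$ and assume the following.

- $F$ is a simple closed $C^2$ curve whose local feature size (distance to the medial axis) is at least 1 everywhere.
- $S$ has a density $p$ with $1/K\le p\le K$. In particular, the length $\ell$ of $F$ satisfies $2\pi\le\ell\le K$.
- $T$ is independent of $S$, and its law $\nu$ satisfies $|T|\le1-1/K$, $\ \mathrm E\,T=0$ and $\mathrm E\,T^2\ge1/K$.

We draw $n\ge3$ independent samples. An adversary inspects them and replaces at most $k$ of them by arbitrary points, the *outliers*. The remaining input points are *genuine*.

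The algorithm receives the input points, $K$, $k$, and a confidence parameter $\lambda\ge\ln n$. It may also receive the promise that $\nu$ is symmetric about 0. It does not know $p$ or $\nu$. We count time on a real RAM, and we write
$$\eta=\frac{k+\lambda}{n},\qquad \zeta(h)=\sqrt{\frac{h\lambda}{n}}+\eta,\qquad H(t)=\nu[t,\infty).$$

A closed polygon is *faithful* if it lies within distance $1/2$ of $F$ and the nearest-point projection maps it homeomorphically onto $F$. Its *distance error* is its Hausdorff distance from $F$. Its *angular error* is the largest angle between an edge and the tangent of $F$ at the projection of a point of that edge. The angular error of a polygon that is not faithful is taken to be infinite.

Every instance of the single-curve model of [7] with $0<\delta<1$ satisfies our assumptions for all large $K$, with $k=0$. If no suitable $K$ is known, we can let $K$ grow slowly with $n$. Since our constants depend on $K$ alone, this costs a factor $\ln^\omega n$ for sufficiently large $n$, where $\omega>0$ is arbitrary. The choice $\lambda=\ln^{1+\omega}n$ gives a failure probability of the form stated in [7].

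## 3 Algorithm

The algorithm uses a large constant $A\ge1$ and a small power $\beta$ of $1/2$. Both depend on $K$ only. All signed distances are positive on the outside.

We first compute a polygon $G_0$ of constant accuracy.

**INITIAL CURVE.** Tile the plane by squares of side $r=\beta^8$. The *load* of a square is the fraction of the input that it contains.

1. Find the least $j\ge1$ such that no load lies in $(r^{3j+3},r^{3j}]$. Call a square *heavy* if its load exceeds $r^{3j}$.
2. Let $\Omega$ be the unbounded component of the set of points farther than $4r$ from all heavy squares. Let $D$ be the signed distance to $\partial\Omega$, positive in $\Omega$. Let $\bar D$ be its mean over the input, with values clipped to $[-3,3]$.
3. Among the grid vertices with $|D-\bar D|\le6r$, choose a maximal subset with pairwise distances at least $\sqrt r$.
4. Run NN-crust: join each chosen point to its nearest neighbor, and to the nearest point that forms an obtuse angle with that first edge.

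Parametrize the result counterclockwise at constant speed by $\tau\in\mathbb R/\mathbb Z$. Let $G_0$ interpolate it linearly at the multiples of $\beta^4$. Assign to each vertex of $G_0$ the outward unit normal of the edge leaving it, and interpolate these vectors linearly to get a field $V(\tau)$.

The algorithm then works in rounds. It keeps a polygon $G:\mathbb R/\mathbb Z\to\mathbb R^2$, a scale $h$, and an angular tolerance $\theta$. The vertices of $G$ are at the multiples of $\beta\theta$. Initially $(G,h,\theta)=(G_0,\beta,\beta^3)$. In each round, put
$$\epsilon=A\beta h\theta,\qquad \Delta(q)=A\left(\frac{q\theta}{\beta h}+\sqrt{\frac{q\lambda}{n\beta h}}+\frac{\eta}{\beta h}\right).$$

**STOPPING RULE.** Output $G$ if $\theta>\beta^2h$. Also output $G$ if symmetry was not promised and $\zeta(1)>\beta h\theta$.

**OFFSETS.** For each input point $x$, find a nearest point $G(\tau(x))$ of $G$. Let $t(x)$ be the signed distance from $x$ to $G$, clipped to $[-1,1]$.

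**QUANTILES.** The parameters $a_j=jh$ divide $\mathbb R/\mathbb Z$ into *blocks* $[a_j,a_{j+1})$. The *window* $W_j$ consists of the input points with $|\tau(x)-a_j|\le\beta h$. Let $Q_j(\rho)$ be the $\lceil\rho|W_j|\rceil$-th largest value of $t(x)$ in $W_j$. Define $Q_j^-(\rho)$ in the same way from $-t(x)$. Search for a multiple $q$ of $1/n$ such that
$$3\Delta(q)<\min\{q,1-q\},\qquad Q_0(q-2\Delta(q))-Q_0(q+2\Delta(q))\le3\epsilon. \tag{1}$$
If there is none, output $G$.

**SLOPES.** Process each block $j$ as follows. A *slope* is a multiple of $\beta\theta$ in $[-2\theta,2\theta]$. For a vertex parameter $\tau$ in the block and a slope $v$, turn the direction of the edge leaving $G(\tau)$ counterclockwise by $\sin^{-1}(v/\|G'(\tau)\|)$. Call the resulting unit vector $\xi$.

Consider only the input points with $\tau(x)\in[a_j-h,a_j+2h]$. Such a point is *behind* $(\tau,v)$ if either

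- $\tau(x)<\tau-\theta/\beta$, or
- $|\tau(x)-\tau|\le\theta/\beta$ and $\langle x-G(\tau),\xi\rangle<0$.

Define the *balance*
$$B_j(\tau,v)=\frac1n\sum_{x\text{ behind }(\tau,v)}t(x).$$
For each slope $v^0$, form a sequence $(v_\tau)$ indexed by the vertices of the block. Here $v_\tau$ is the least slope $v$ with $B_j(\tau,v)\ge B_j(a_j,v^0)$, or $2\theta$ if there is none. Keep the sequence whose mean is closest to $(Q_j(q)-Q_{j+1}(q))/h$, and add a constant to it so that its mean equals this number.

Let $\bar u$ be the continuous piecewise linear function that has these derivatives on the edges and satisfies $\bar u(a_j)=-Q_j(q)$ for all $j$.

**UPDATE.** Set $\hat u=\bar u+c_0$, where
$$c_0=\begin{cases}\frac12\big(Q_0(q)+Q_0^-(q)\big)&\text{if symmetry was promised,}\\[2pt] -\frac1n\sum_x\big(t(x)+\bar u(\tau(x))\big)&\text{otherwise.}\end{cases}$$
Move each vertex $G(\tau)$ to $G(\tau)-\hat u(\tau)V(\tau)$. If $\zeta(h)\le\beta\theta/2$, halve $\theta$ and bisect all edges. Otherwise halve $h$. Begin the next round.

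## 4 Overview of analysis

The accuracy available for a given law is governed by one scale. Let $h_\nu$ be the infimum of the numbers $h\in(0,1]$ for which some $t$ satisfies
$$\nu[t,\,t+h\zeta(h)]\ \ge\ \sqrt{\frac{H(t)\lambda}{nh}}+\frac\eta h. \tag{2}$$
Put $h_\nu=1$ if there is no such $h$. Note that $h_\nu\ge\eta$ whenever $\eta\le1$. Informally, (2) says that $nh$ offsets, of which $k$ are corrupted, suffice to notice a shift of size $h\zeta(h)$.

**Main Theorem** *For each $K$ there are constants $\eta_0>0$ and $C$ with the following property. In the model of Section 2, if $\eta\le\eta_0$, then with probability at least $1-e^{-\lambda}$ the algorithm outputs a faithful polygon in $O(n\log^2n)$ time, and:*

*(i) its distance error and its angular error are both at most $C(\sqrt{\lambda/n}+k/n)$;*

*(ii) if $\nu$ is symmetric and this was promised, its distance error is at most $Ch_\nu\zeta(h_\nu)$ and its angular error is at most $C\zeta(h_\nu)$.*

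**Corollary 4.1** *In case (ii), let $\nu$ be supported in $[-\delta,\delta]$.*

*(a) If $\nu$ is uniform on $[-\delta,\delta]$, the distance and angular errors are*
$$O\big(\eta^{3/5}(\lambda/n)^{1/5}+\eta\big)\quad\text{and}\quad O\big(\eta^{1/5}(\lambda/n)^{2/5}+\eta\big).$$

*(b) Suppose that $k\le\lambda$ and $\nu[\delta-x,\delta]\ge c'x^\alpha$ for $0<x\le1$, where $c'>0$ and $0\le\alpha<2$ are constants. Then the errors are $O((\lambda/n)^{4/(2+3\alpha)})$ and $O((\lambda/n)^{(2+\alpha)/(2+3\alpha)})$.*

The lower bounds hold even for algorithms that know $\nu$ and know that $p$ is constant.

**Theorem 4.2** *Let $\nu$ have an even log-concave density supported in $[-\delta,\delta]$, where $\delta<1$. There is a constant $c>0$, depending on $\nu$, such that the following holds when $\eta\le c$. For any algorithm and either of the two errors, there are an adversary and a uniformly sampled curve, with local feature size at least 1 and length at most 13, for which the error is, with probability greater than $e^{-\lambda}$, at least:*

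*(i) $c\,h_\nu\zeta(h_\nu)/\sqrt{\ln n}$ for distance, and $c\,\zeta(h_\nu)/\sqrt{\ln n}$ for angle;*

*(ii) $c$ times the corresponding expression in Corollary 4.1(a), if $\nu$ is uniform;*

*(iii) $c(\sqrt{\lambda/n}+k/n)$, if the density is $\delta^{-1}\cos^2(\pi t/(2\delta))$.*

We now describe the proof of the Main Theorem. Let $u(\tau)$ be the signed distance from $G(\tau)$ to $F$. A round begins with $|u|\le h\theta$ and $|u'|\le\theta$. It estimates $u$ and $u'$ to within a small fraction of these bounds and subtracts the estimate.

Two facts make this possible. First, the offsets have the same law in every window. A quantile of the measured offsets therefore determines $u(a_j)$ up to a common constant. Some quantiles may be unstable, but a law of bounded support always has a stable one, and test (1) finds it.

Second, the offsets of the samples between two true normals have mean zero. If one of these lines is tilted about its point on $F$, positive offsets cross it in one direction and negative offsets cross it in the other. Both movements change the balance with the same sign. One normal therefore determines all the others in its block, with error $O(\zeta(h)+h^2\theta)$. The one remaining parameter is fixed by the values of $u$ at the two ends of the block.

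Shorter blocks give better normals, but they leave fewer samples for the quantiles. The scale $h_\nu$ is where these two errors meet.

## 5 Notations and preliminaries

Let $d$ be the signed distance to $F$, let $\kappa$ be the signed curvature, and put $\Psi(s,t)=\gamma(s)+tN(s)$. For $|d(x)|<1$, let $s(x)$ be the parameter of the point of $F$ nearest to $x$. Let $U=\{|d|\le1-1/(2K)\}$. Derivatives at vertices are taken from the right unless stated otherwise.

In Sections 5–8, the constants $c$, $C$ and those hidden in $O(\cdot)$ depend on $K$ but not on $\beta$. We choose $A$ large in terms of $K$, then $\beta$ small, and finally $\eta_0$ small. The two lemmas below are proved in the appendix.

**Lemma 5.1** *The map $\Psi$ is a diffeomorphism from $\{|t|<1\}$ onto $\{|d|<1\}$. It satisfies $d(\Psi(s,t))=t$, $\nabla d(\Psi(s,t))=N(s)$ and $\partial_s\Psi=(1+t\kappa)\gamma'$, where $|\kappa|\le1$. Both $s(\cdot)$ and $\nabla d$ are $O(1)$-Lipschitz on $U$. For $|t|<1$, the set $\{d=t\}$ is a Jordan curve with exterior $\{d>t\}$ and signed distance function $d-t$.*

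Let $Q(\rho)=\max\{t:H(t)\ge\rho\}$ for $0<\rho<1$. This function is nonincreasing. We may write $T=Q(R)$, where $R$ is uniform on $(0,1)$ and independent of $S$. A *simple event* has the form $\{S\in I,\ R\in J,\ X\in\Pi\}$, where $I$ is an arc, $J$ is an interval, and $\Pi$ is an intersection of at most four half-planes.

**Lemma 5.2** *With probability at least $1-e^{-\lambda}$, the following holds for all simple events $\mathcal E$ at once. The averages of $1_{\mathcal E}$ and $T1_{\mathcal E}$ over the $n$ original samples differ from their expectations by $O(\sqrt{\Pr(\mathcal E)\lambda/n}+\lambda/n)$.*

We assume this conclusion throughout the analysis of the algorithm. The rest of that analysis is deterministic, so all rounds may use the same samples. The adversary changes any average of bounded terms by only $O(k/n)$.

## 6 Initial curve

**Lemma 6.1** *We have $|D-\bar D-d|\le5r$ everywhere.*

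Proof. Let $M=O(r^{-2})$ bound the number of squares that meet $U$. For small $\eta_0$, the load of every square differs from its probability by less than $r^{3M+6}$. At most $M$ loads exceed $r^{3M+6}$, so the algorithm finds $j\le M+1$. Some square has probability at least $1/M>2r^3$, so heavy squares exist. Each has probability at least $r^{3j}/2$.

Let $b$ be the supremum of $d$ over the heavy squares. Then $|b|\le1-1/K+2r$ and $\nu[b-2r,b]\ge r^{3j}/2$. For any $s$, the event $\{|S-s|\le r,\ T\in[b-2r,b]\}$ has probability at least $r^{3j+1}/K$. On this event, $X$ lies in the disk of radius $4r$ around $\Psi(s,b)$.

This disk meets at most 100 squares. One of them has probability at least $r^{3j+1}/(100K)>2r^{3j+3}$. Its load exceeds $r^{3j+3}$, so it is heavy by the choice of $j$.

Thus $\Omega$ misses the curve $\{d=b\}$. By Lemma 5.1,
$$\{d>b+4r\}\subseteq\Omega\subseteq\{d>b\},$$
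and hence $-4r\le D-(d-b)\le0$. Since $\mathrm E\,T=0$, Lemma 5.2 gives $-5r\le\bar D+b\le r$ for small $\eta_0$. Subtracting proves the lemma. ◻

**Lemma 6.2** *The polygon $G_0$ is faithful, and*
$$d(G_0)=O(\beta^8),\quad G_0'=\ell\,\gamma'(s(G_0))+O(\beta^4),\quad V=\nabla d(G_0)+O(\beta^4),\quad V'=O(1).$$

Proof. By Lemma 6.1, the chosen points lie within $11r$ of $F$, and every point of $F$ is within $\sqrt r+r$ of a chosen point. Two points of $F$ at distance $O(\sqrt r)$ are joined by an arc of length $O(\sqrt r)$, by Lemma 5.1. So consecutive projections of chosen points are between $(1-o(1))\sqrt r$ and $(2+o(1))\sqrt r$ apart, as $r\to0$.

Fix a chosen point. The chosen points within $5\sqrt r$ of it lie within $O(r)$ of the tangent line at its projection. Along that line they appear in their order on $F$, with gaps at least $(1-o(1))\sqrt r$. NN-crust therefore joins the point to exactly its predecessor and successor.

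Each edge has length $\Theta(\beta^4)$ and endpoints within $O(\beta^8)$ of $F$. It thus stays within $O(\beta^8)$ of $F$, and its direction is within $O(\beta^4)$ of the tangent. The total length is $\ell(1+O(\beta^4))$. Interpolation averages the derivative over intervals of length $\beta^4$, which preserves these bounds. It follows that $s\circ G_0$ is increasing and winds once. Finally, consecutive edge normals differ by $O(\beta^4)$, which gives the claims about $V$. ◻

## 7 Offsets and quantiles

Write $u=d\circ G$. We call $G$ *$(h,\theta)$-good* if everywhere
$$\|G-G_0\|+\|G'-G_0'\|\le\beta,\qquad |u|\le h\theta,\qquad |u'|\le\theta.$$
By Lemma 6.2, $G_0$ is $(\beta,\beta^3)$-good.

A good polygon satisfies $G'=\ell\gamma'(s(G))+O(\beta)$. So both $\|G'\|$ and $(s\circ G)'$ lie in $[1,2K]$, and $s\circ G$ winds once. Hence $G$ is faithful, with distance error at most $h\theta$. Since $u'=\langle G',\nabla d(G)\rangle$, its angular error is at most $\sin^{-1}\theta$.

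In this section and the next, we consider one round that has passed the stopping rule. We assume that $G$ is $(h,\theta)$-good and that
$$h\le\beta,\qquad \zeta(h)\le\beta\theta,\qquad\theta\le\beta^2h. \tag{3}$$

### 7.1 Measured offsets

For a genuine point $X=\Psi(S,T)$, let $\tau_X$ be the parameter with $s(G(\tau_X))=S$. The next lemma is proved in the appendix.

**Lemma 7.1** *Every genuine point satisfies $|\tau(X)-\tau_X|=O(\theta)$ and $t(X)=T-u(\tau(X))+O(\theta^2)$.*

**Lemma 7.2** *Suppose that $3\Delta<\min\{q,1-q\}$, where $\Delta=\Delta(q)$. For every $j$ and every $\rho\in[q-2\Delta,q+2\Delta]$,*
$$Q(\rho+\Delta)-\epsilon\ \le\ Q_j(\rho)+u(a_j)\ \le\ Q(\rho-\Delta)+\epsilon.$$
*If $\nu$ is symmetric, the same bounds hold for $Q_j^-(\rho)-u(a_j)$.*

Proof. By Lemma 7.1, there are arcs $I^-\subseteq I^+$ such that every genuine point with $S\in I^-$ lies in $W_j$, and every genuine member of $W_j$ has $S\in I^+$. Their probabilities are $\pi_j$ and $\pi_j+O(\theta)$, where $\pi_j=\Theta(\beta h)$. By Lemma 5.2, for $0\le y\le1$ the number of genuine members with $R\le y$ is
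$$n\Big(y\pi_j+O\big(y\theta+\sqrt{y\beta h\lambda/n}+\eta\big)\Big).$$
The case $y=1$ also estimates $|W_j|$, with relative error $O(\beta)$ by (3). Dividing the two estimates shows that these members form a fraction $y+O(\Delta(y)/A)$ of $W_j$. The outliers form a fraction $O(\Delta(0)/A)$. The hidden constants do not depend on $A$. For large $A$ and $y\le2q$, the two errors total less than $\Delta$.

So at least $\rho|W_j|$ members are genuine with $R\le\rho+\Delta$, and these have $T\ge Q(\rho+\Delta)$. Fewer than $\rho|W_j|$ members are outliers or have $R\le\rho-\Delta$, and all the others have $T\le Q(\rho-\Delta)$. By Lemma 7.1, each genuine member satisfies
$$|t(X)+u(a_j)-T|=O(\beta h\theta+\theta^2)\le\epsilon.$$
This proves the first claim. For symmetric $\nu$ we have $-T=Q(1-R)$ almost surely, and the same argument applies with $1-R$ in place of $R$. ◻

### 7.2 Finding a stable quantile

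**Lemma 7.3** *If $q$ satisfies (1), then $|Q_j(q)+u(a_j)-Q(q)|\le6\epsilon$ for all $j$. For symmetric $\nu$, also $|Q_j^-(q)-u(a_j)-Q(q)|\le6\epsilon$. Moreover, the search for $q$ succeeds if some $t$ satisfies*
$$\nu[t,t+\beta h\theta]\ge10\,\Delta(H(t)). \tag{4}$$

Proof. Apply Lemma 7.2 in $W_0$ with $\rho=q\pm2\Delta$. Together with (1), it gives $Q(q-\Delta)-Q(q+\Delta)\le5\epsilon$. Applying it in $W_j$ with $\rho=q$ gives the first two claims.

Now assume (4), and let $\mu$ be its left side. On $(H(t)-\mu,H(t))$, the function $Q$ takes values in $[t,t+\beta h\theta]$. Take a multiple $q$ of $1/n$ within $1/n$ of $H(t)-\mu/2$. Then $1/n\le\Delta(q)\le\mu/10$, so $q\pm3\Delta(q)$ lie in that open interval. This gives the first condition in (1). By Lemma 7.2, the difference in the second condition is at most
$$Q(q-3\Delta)-Q(q+3\Delta)+2\epsilon\le\beta h\theta+2\epsilon\le3\epsilon.$$
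◻

The next lemma is the reason that no regularity of $\nu$ is needed. If no quantile were stable, the tail $H$ would decay too slowly to reach zero.

**Lemma 7.4** *Let $q_0=\exp(-80A/\beta^4)$. If $h=\beta$ and $\theta\ge\zeta(1)/q_0$, then some $t$ satisfies (4).*

Proof. Suppose not. For $q_0\le q\le1$ we have
$$\Delta(q)\le A\beta^{-2}(q\theta+\zeta(1))\le2A\beta^{-2}q\theta.$$
Also $20A\theta/\beta^2\le20A\beta\le1/2$. So whenever $H(t)\ge q_0$,
$$H(t+\beta^2\theta)\ge(1-20A\theta/\beta^2)H(t)\ge e^{-40A\theta/\beta^2}H(t).$$
Start at $H(-1)=1$ and take $2/(\beta^2\theta)$ steps. By induction, $H$ stays at least $q_0$ at every step. This contradicts $H(1)=0$. ◻

## 8 Refined curve

### 8.1 Normal approximation

**Lemma 8.1** *For each block $j$ there is a number $B^*$ such that, for every vertex parameter $\tau$ in the block and every slope $v$,*
$$B_j(\tau,v)-B^*=m\,(v-u'(\tau))+O(\beta\theta),$$
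*where $m=m(\tau,v)$ lies in $[c,C]$.*

Proof. Let $z=G(\tau)$, $s_z=s(z)$ and $u=u(\tau)$. The vector $\xi$ equals $\cos\chi\,\gamma'(s_z)-\sin\chi\,N(s_z)$, where
$$\chi=\sin^{-1}\frac{v}{\|G'(\tau)\|}-\sin^{-1}\frac{u'(\tau)}{\|G'(\tau)\|}.$$
Thus $\sin\chi$ is $v-u'(\tau)$ times a factor in $[c,C]$, and $\chi=O(\theta)$.

Fix $t$ with $|t|\le1-1/K$, and consider the function $s\mapsto\langle\Psi(s,t)-z,\xi\rangle$ on $|s-s_z|\le1/2$. Its value at $s_z$ is $-(t-u)\sin\chi$. Its derivative $(1+t\kappa)\langle\gamma'(s),\xi\rangle$ lies in $[1/(2K),2]$. So the function is negative exactly when
$$s<\sigma(t):=s_z+w(t)(t-u)\sin\chi,$$
for some $w(t)\in[1/2,2K]$.

The genuine points considered in block $j$ have $|S-s_z|=O(h)$. We claim that such a point is behind $(\tau,v)$ exactly when $S<\sigma(T)$. For $|\tau(X)-\tau|\le\theta/\beta$, this was just shown. For the other points it follows from Lemma 7.1, because $\sigma(T)-s_z=O(\theta)$.

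Let $s_0=s(G(a_j))$. The definition of the balance makes sense for any real $v\in[-2\theta,2\theta]$, so we may put $B^*=B_j(a_j,u'(a_j))$. For this balance, the condition for being behind is $S<s_0$.

The genuine points counted in only one of the two balances are those with $S$ between $s_0$ and $\sigma(T)$. By Lemma 7.1 and (3), all genuine points with this property are considered in block $j$. They make up two simple events, each given by the arc $|S-s_0|\le1/4$ and two half-planes. Each event has probability $O(h)$.

On these events we replace $t(X)$ by $T$, with error $O(h\theta)$ per point, and apply Lemma 5.2. This gives
$$B_j(\tau,v)-B^*=\mathrm E\Big[T\int_{s_0}^{\sigma(T)}p(s)\,ds\Big]+O\big(h^2\theta+\zeta(h)\big).$$
The error is $O(\beta\theta)$ by (3). The integral from $s_0$ to $s_z$ contributes nothing, since $\mathrm E\,T=0$. The rest contributes
$$\sin\chi\cdot\mathrm E\big[T(T-u)\tilde w(T)\big],\qquad\text{where }\frac1{2K}\le\tilde w\le2K^2.$$
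The last expectation is $O(1)$, and it is at least $1/(2K^2)-2K^2h\theta\ge1/(4K^2)$. ◻

**Lemma 8.2** *If the search for $q$ succeeds, then $\hat u'-u'=O(\beta\theta)$ and $\hat u-u=O(\beta h\theta)$ everywhere.*

Proof. Fix a block and a slope $v^0$. Write $B_j(a_j,v^0)=B^*+\Lambda$. By the definition of $v_\tau$, we have $B_j(\tau,v_\tau)\ge B^*+\Lambda$ unless $v_\tau=2\theta$. We also have $B_j(\tau,v_\tau-\beta\theta)<B^*+\Lambda$ unless $v_\tau=-2\theta$. Since $|u'|\le\theta$, Lemma 8.1 gives, for $\Lambda\ge0$,
$$\min\{\theta,c|\Lambda|\}-C\beta\theta\ \le\ v_\tau-u'(\tau)\ \le\ C|\Lambda|+C\beta\theta. \tag{5}$$
For $\Lambda\le0$, the same bounds hold for $u'(\tau)-v_\tau$.

Along one edge, $u'$ varies by $O(\beta\theta)$, because $G'$ is constant and $\nabla d$ is Lipschitz. By Lemma 7.3, the target $(Q_j(q)-Q_{j+1}(q))/h$ is within $O(\beta\theta)$ of the mean of $u'$ over the block.

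If $v^0$ is the slope nearest to $u'(a_j)$, then $\Lambda=O(\beta\theta)$. By (5), the mean of that sequence misses the target by $O(\beta\theta)$. The sequence that is kept does at least as well. So for the kept sequence, the mean of $v_\tau-u'(\tau)$ is $O(\beta\theta)$.

As $\beta$ is small, the lower bound in (5) now forces $\Lambda=O(\beta\theta)$ for that sequence. The upper bound then gives $v_\tau-u'(\tau)=O(\beta\theta)$ at every vertex. The constant added afterwards is also $O(\beta\theta)$. Hence $\bar u'-u'=O(\beta\theta)$. Integrating from $a_j$ and using Lemma 7.3, we get
$$\bar u=u-Q(q)+O(\beta h\theta).$$

It remains to show that $c_0=Q(q)+O(\beta h\theta)$. If symmetry was promised, this follows from Lemma 7.3. Otherwise, Lemma 7.1 gives $t(X)+\bar u(\tau(X))=T-Q(q)+O(\beta h\theta)$ for genuine points, and the terms coming from outliers are bounded. So $c_0=Q(q)+O(\beta h\theta+\zeta(1))$. The stopping rule ensures that $\zeta(1)\le\beta h\theta$. ◻

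### 8.2 Contraction

**Lemma 8.3** *The updated polygon $G^+$ satisfies*
$$|d\circ G^+|\le h\theta/2,\qquad|(d\circ G^+)'|\le\theta/2,\qquad\|G^+-G\|+\|(G^+)'-G'\|=O(\theta).$$

Proof. The difference $G^+-G$ is the linear interpolant of $-\hat uV$ at spacing $\beta\theta$. We have $V=\nabla d(G)+O(\beta)$, $V'=O(1)$ and $\hat u=O(h\theta)$. So Lemma 8.2 and (3) give
$$G^+=G-u\nabla d(G)+O(\beta h\theta),\qquad (G^+)'=G'-u'\nabla d(G)+O(\beta\theta).$$
This proves the last claim. The point $G-u\nabla d(G)$ lies on $F$, so $d\circ G^+=O(\beta h\theta)$. The vector $G'-u'\nabla d(G)$ is orthogonal to $\nabla d(G)$, and $\nabla d(G^+)=\nabla d(G)+O(h\theta)$. So $(d\circ G^+)'=O(\beta\theta)$. For small $\beta$, the first two claims follow. ◻

## 9 Lower bounds

We use Le Cam's two-point method, and we let the adversary erase part of the difference between the two distributions, as in robust estimation [6]. Let $\varphi$ be the density of $\nu$, and put
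$$\varphi_a(t)=\sup_{|y|\le a}|\varphi(t+y)-\varphi(t)|.$$
Since $\varphi$ is even and unimodal, it has total variation $2\varphi(0)$. Therefore
$$\int\varphi_a\le4a\varphi(0). \tag{6}$$

**Lemma 9.1** *There is an absolute constant $\varepsilon>0$ with the following property. Let $\eta\le\varepsilon$, $\ \eta/2\le h\le1$ and $0<a\le\varepsilon h\zeta(h)$. Suppose that $\varphi_a\le f+g$ for nonnegative functions with*
$$\int f\le\frac{\varepsilon\eta}h,\qquad\int\frac{g^2}\varphi\le\frac{\varepsilon\lambda}{nh}, \tag{7}$$
*where $g$ vanishes wherever $\varphi$ does. Then, in the sense of Theorem 4.2, the distance error is at least $a/4$ and the angular error is at least $a/(16h)$.*

Proof. Fix a smooth function $\psi$ supported in $(-1,1)$, with $|\psi|\le1$, $\psi(0)=1/2$ and $\psi'(0)=1$. Let $F_0$ be the circle of radius 2 around the origin. Let $F_1$ have the polar equation $\varrho(\vartheta)=2+a\psi(\vartheta/h)$.

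Since $a/h^2\le4\varepsilon$, the curvature of $F_1$ is $1/2+O(\varepsilon)$. Blaschke's rolling theorem says that a disk of radius $b$ rolls freely inside a closed convex curve of curvature at most $1/b$. So both curves have local feature size at least $3/2$. Both have length at most 13.

*The curves are far apart.* Their Hausdorff distance is at least $a/2$. For the angles, note that a polygon faithful to $F_0$ crosses the ray $\vartheta=0$ at a point $x$ with $3/2\le\|x\|\le5/2$. The projection of $x$ onto $F_1$ has polar angle $O(a/h)=O(\varepsilon h)$, and there $\varrho'\ge a/(2h)$. The normal of $F_1$ through $x$ passes the origin at distance $\varrho\varrho'/\sqrt{\varrho^2+\varrho'^2}\ge a/(3h)$. It therefore makes an angle of at least $a/(8h)$ with the normal of $F_0$ through $x$. So, for either error, no output beats the stated bound for both curves.

*The distributions are close.* Let $d_i$ be the signed distance to $F_i$. Under uniform sampling from $F_i$, a sample has density $p_i=\varphi(d_i)J_i$, where
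$$J_i=\frac1{\operatorname{length}(F_i)\,(1+\kappa_id_i)}$$
and $\kappa_i$ is the curvature at the projection. Both densities vanish outside $\{|d_0|\le5/4\}$, and we work in this annulus.

Let $\Sigma$ be the sector $|\vartheta|\le h$. We have $|d_1-d_0|\le a$ everywhere, and $d_1=d_0$ outside $\Sigma$. The ratio $J_1/J_0$ is $1+O(a/h^2)$ in $\Sigma$ and $1+O(a)$ elsewhere. Hence
$$|p_1-p_0|\le C\,1_\Sigma\,\varphi_a(d_0)+Cg_0,\qquad\text{where } g_0=(ah^{-2}1_\Sigma+a)\,p_0.$$
If $\eta\ge\sqrt{h\lambda/n}$, then $\int g_0=O(a/h)=O(\varepsilon\eta)$. Otherwise $\int g_0^2/p_0=O(a^2/h^3)=O(\varepsilon\lambda/n)$. In either case, (7) lets us write $p_1-p_0=f_1+g_1$, where both terms have the sign of $p_1-p_0$ and
$$\int|f_1|=O(\varepsilon\eta),\qquad\int g_1^2/p_0=O(\varepsilon\lambda/n).$$
Normalize the nonnegative function $p_0+g_1=p_1-f_1$ to a density $p_2$. Normalizing at most doubles its $L^1$ distance or Hellinger distance from any density. Thus
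$$\|p_2-p_1\|_1=O(\varepsilon\eta),\qquad\|\sqrt{p_2}-\sqrt{p_0}\|_2^2=O(\varepsilon\lambda/n).$$

*The adversary.* Suppose that $k\ge\lambda$. By maximal coupling, a sample of size $n$ from $p_1$ can be turned into one from $p_2$ by replacing a binomial number of points with mean at most $k/10$. This number exceeds $k$ with probability at most $(e/10)^k\le e^{-\lambda}$. Under $F_1$, the adversary makes these replacements whenever its budget allows. Under $F_0$, it does nothing.

If $k<\lambda$, then $\|\sqrt{p_2}-\sqrt{p_1}\|_2^2\le\|p_2-p_1\|_1=O(\varepsilon\lambda/n)$. In this case we replace $p_2$ by $p_1$ and need no adversary.

For small $\varepsilon$, we have $(\int\sqrt{p_0p_2})^n\ge e^{-\lambda/4}$. By the Cauchy–Schwarz inequality, the minimum of the two product densities has integral at least $e^{-\lambda/2}/2$. So the failure probabilities under $F_0$ and $F_1$ sum to at least $e^{-\lambda/2}/2-e^{-\lambda}$. This exceeds $2e^{-\lambda}$, because $\eta\le\varepsilon$ forces $n$, and hence $\lambda$, to be large. ◻

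The next lemma is proved in the appendix.

**Lemma 9.2** *Let $\varphi$ be even and log-concave, let $h=h_\nu/2$, and let $a=c\,h\zeta(h)/\sqrt{\ln n}$. If $c$ and $\eta$ are small enough in terms of $\nu$, then $\varphi_a\le f+g$ for functions satisfying (7).*

**Proof of Theorem 4.2.** Part (i) follows from Lemmas 9.1 and 9.2.

For (ii), take $h=\min\{1,(\eta^2n/\lambda)^{1/5}\}$ and $a=c\eta/h$. Then $h\ge\eta$ and $\eta/h\le h\zeta(h)$. By (6), Lemma 9.1 applies with $f=\varphi_a$ and $g=0$. The quantities $\eta/h$ and $\eta/h^2$ are within a factor 2 of the two expressions in Corollary 4.1(a).

For (iii), take $h=1$. The choice $a=c\eta$ works by (6). Since $\sqrt\varphi$ is Lipschitz, we also have $\varphi_a\le Ca\sqrt\varphi+Ca^21_{[-2,2]}$, with $C$ depending on $\delta$. So the choice $a=c\sqrt{\lambda/n}$ works too. We use the larger of the two. ◻

## 10 Finale

**Proof of the Main Theorem.** We first check that the assumptions of Sections 7 and 8 hold in every round. The inequalities $h\le\beta$ and $\zeta(h)\le\beta\theta$ hold initially for small $\eta_0$, and the update preserves them. The stopping rule supplies the last inequality in (3).

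Each completed round halves either $h$ or $\theta$. So Lemma 8.3 restores the bounds on $u$ and $u'$. The rounds that halve $\theta$ have $\sum\theta\le2\beta^3$. The rounds that halve $h$ have $\sum\theta\le\beta^2\sum h\le2\beta^3$. By Lemma 8.3, the total change in $G$ and $G'$ is $O(\beta^3)$, which is at most $\beta$. Thus $G$ is always $(h,\theta)$-good.

Now let $(h,\theta)$ be the final values. The output is faithful, with distance error at most $h\theta$ and angular error at most $2\theta$. From here on, constants may depend on $\beta$, which is a function of $K$. We claim that
$$\theta\le C_1\zeta(h) \tag{8}$$
for a constant $C_1$.

Suppose that $h=\beta$. If $\theta\ge\zeta(1)/q_0$, the stopping rule does not apply, and the search for $q$ succeeds by Lemmas 7.3 and 7.4. Since the algorithm stopped, we must have $\theta<\zeta(1)/q_0\le\zeta(\beta)/(q_0\sqrt\beta)$. Suppose instead that $h<\beta$. The rule applied when $h$ was last halved gives $\beta\theta/2<\zeta(2h)\le2\zeta(h)$. This proves (8), and part (i) follows.

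For (ii), we show that $h\le M^2h_\nu$ for a large constant $M$. Otherwise, (2) holds at some scale at most $h/M^2$. So some $t$ satisfies
$$\nu[t,t+h\zeta(h)]\ge M\left(\sqrt{\frac{H(t)\lambda}{nh}}+\frac\eta h\right). \tag{9}$$
In particular $\eta/h\le1/M$. By (8), $\theta/h\le2C_1/\sqrt M\le\beta^2$, so the stopping rule does not apply. Again by (8), for $0\le q\le1$,
$$\Delta(q)\le\frac{A(C_1+1)}\beta\left(\sqrt{\frac{q\lambda}{nh}}+\frac\eta h\right).$$
Since $h\zeta(h)\le\beta h\theta$, inequality (9) implies (4) for large $M$. The search for $q$ then succeeds, contrary to the fact that the algorithm stopped. So $h\le M^2h_\nu$, and (8) gives part (ii).

It remains to bound the time. The initial curve takes $O(n\log n)$ time, since there are $O(1)$ heavy squares. Every completed round has $h\ge\theta\ge1/(\beta n)$. So there are $O(\log n)$ rounds, and $G$ has at most $n$ edges.

In each round, the offsets are found in $O(n\log n)$ time from the Voronoi diagram of the edges [21] and planar point location [16]. Sorting gives all the quantiles. After sorting by $\tau(x)$, prefix sums give the contribution to each balance from the points with $\tau(x)<\tau-\theta/\beta$. Each input point is within $\theta/\beta$ of $O(\beta^{-2})$ vertex parameters, and there are $O(1/\beta)$ slopes. So the remaining contributions, and the choice of the sequences, take $O(n)$ time. The total is $O(n\log^2n)$. ◻

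**Proof of Corollary 4.1.** Take $t=\delta-h\zeta(h)$. The left side of (2) then equals $H(t)$, so (2) holds as soon as $H(t)\ge4\eta/h$. Also $h\zeta(h)\ge h^{3/2}\sqrt{\lambda/n}$.

In (a), $H(t)\ge h\zeta(h)/2$, and so $h_\nu\le\min\{1,3(\eta^2n/\lambda)^{1/5}\}$. In (b), $\eta\le2\lambda/n$ and $H(t)\ge c'(h\zeta(h))^\alpha$, and so $h_\nu=O((\lambda/n)^{(2-\alpha)/(2+3\alpha)})$. Substituting into part (ii) of the Main Theorem gives the bounds. ◻

## 11 Conclusion

When centered normal noise has the same law all along a closed curve, the curve and its tangents can be recovered at nearly the rate $n^{-1/2}$ without knowing that law. Symmetric laws with sharp edges allow faster rates, which the same algorithm attains. The effect of outliers depends on the law. For the smooth density in Theorem 4.2(iii), up to $\sqrt n$ outliers leave the optimal rate unchanged. For uniform noise, the optimal distance error grows like $k^{3/5}$ from $k\approx\ln n$ to $k\approx\sqrt{n\ln n}$, and linearly afterwards.

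Our constants are very large, and they deteriorate as the noise variance tends to zero. We have not determined the sharp dependence on the variance, nor closed the gap of $\sqrt{\ln n}$ for general log-concave laws. The algorithm also needs an upper bound on the number of outliers. The analysis covers a single smooth closed curve, and extensions to several curves, corners and surfaces remain open.

## Appendix

### Proof of Lemma 5.1

The statements about $\Psi$, $d$ and $\kappa$ are the standard tubular neighborhood properties of a $C^2$ curve of reach at least 1; see [11, Section 4].

They give $\|\nabla s\|=1/(1+t\kappa)\le4K$ on $\{|d|\le1-1/(4K)\}$. If two points of $U$ are within distance $1/(4K)$, the segment between them lies in this set. For points farther apart, we use $\ell\le K$. So $s(\cdot)$ is $O(1)$-Lipschitz on $U$, and hence so is $\nabla d=N\circ s$.

The set $\{d=t\}$ is the Jordan curve $\Psi(\cdot,t)$. The function $d-t$ takes both signs and has constant sign on each of the two complementary regions, so the exterior is $\{d>t\}$. Any point $x$ of the plane equals $\Psi(s,d(x))$, where $\gamma(s)$ is a nearest point of $F$. It is therefore at distance $|d(x)-t|$ from $\Psi(s,t)$. No point of $\{d=t\}$ is closer, since $d$ is 1-Lipschitz. ◻

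### Proof of Lemma 5.2

We use the relative deviation inequalities of Vapnik and Chervonenkis [5, Theorem 5.1]. Suppose that a class of events cuts out at most $m$ subsets of any $2n$ points. Let $P$ and $P_n$ denote the true and empirical probabilities of an event. Then, with probability at least $1-e^{-\lambda}$, every event in the class satisfies
$$|P_n-P|\le2\sqrt{\max\{P,P_n\}\,\frac{\ln(8m)+\lambda}{n}}.$$
Arcs, intervals and half-planes each cut out $O(n^2)$ subsets. So $\ln m=O(\ln n)=O(\lambda)$ for simple events. Solving the inequality for $|P_n-P|$ gives the bound for $1_{\mathcal E}$.

For the second bound, write
$$T1_{\mathcal E}=\int_0^1\big(1_{\mathcal E\cap\{T>t\}}-1_{\mathcal E\cap\{T<-t\}}\big)\,dt.$$
Since $Q$ is monotone, the events in the integrand are simple. Each has probability at most $\Pr(\mathcal E)$. We apply the first bound to them and integrate. ◻

### Proof of Lemma 7.1

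Let $y=G(\tau(X))$. The point $G(\tau_X)$ lies on the normal of $F$ through $X$, and $d$ is 1-Lipschitz. Hence
$$|T-u(\tau(X))|\le\|X-y\|\le|T-u(\tau_X)|. \tag{10}$$
In particular, clipping does not affect $t(X)$.

Since $y$ is a nearest point, $X-y$ is orthogonal to some convex combination of the two one-sided derivatives of $G$ at $y$. This combination has component at most $\theta$ in absolute value along $\nabla d(y)$, and component at least 1 along $\gamma'(s(y))$. So $X$ is within $O(\theta)$ of one of the points $y\pm\|X-y\|\nabla d(y)$.

By (10), these two points lie in $U$ and have the same projection as $y$. Lemma 5.1 gives $|s(y)-S|=O(\theta)$. Since $(s\circ G)'\ge1$, we get $|\tau(X)-\tau_X|=O(\theta)$.

It follows that $u(\tau(X))-u(\tau_X)=O(\theta^2)$. So the two ends of (10) differ by $O(\theta^2)$. In the coordinates $(s,t)$, the polygon $G$ is a graph over $F$, so $t(X)$ has the sign of $T-u(\tau_X)$. This proves the second claim. ◻

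### Proof of Lemma 9.2

Write $b=h\zeta(h)$, $\mu_1=\lambda/(nh)$ and $\mu_2=\eta/h\ge\mu_1$. Since $h<h_\nu$, condition (2) fails for every $t$. Thus
$$\nu[t-b,t]<\sqrt{\mu_1H(t-b)}+\mu_2\le\tfrac12H(t-b)+\tfrac32\mu_2.$$
This gives $H(t-b)\le2H(t)+3\mu_2$, and hence $\nu[t-b,t]\le3(\sqrt{\mu_1H(t)}+\mu_2)$.

For $t\ge b/2$, the left side is at least $b\varphi(t)$. For small $\eta$, we also have $\varphi(0)\le2\varphi(b/2)$. Therefore
$$b\,\varphi(t)\le6\big(\sqrt{\mu_1H(t)}+\mu_2\big)\qquad\text{for all }t\ge0. \tag{11}$$
Put $q_*=\mu_2^2/\mu_1$, and note that $q_*\ge1/n$.

**Case 1: $q_*\ge1/4$.** Then $\sqrt{\mu_1}\le2\mu_2$, and (11) gives $b\varphi(0)\le18\mu_2$. By (6), we may take $f=\varphi_a$ and $g=0$.

**Case 2: $q_*<1/4$.** Define $t_*$ by $H(t_*)=q_*$. This point lies beyond the upper quartile of $\nu$, so $t_*>2a$ for small $\eta$.

By log-concavity, $\varphi$ lies below its tangent exponential at $t$. Integrating this bound gives $|(\ln\varphi)'(t)|\le\varphi(t)/H(t)$ for almost every $t\in[0,t_*]$. On this interval $\mu_2\le\sqrt{\mu_1H}$, so (11) yields
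$$|(\ln\varphi)'|\le\frac\varphi H=|(\ln H)'|\le\frac{12}b\sqrt{\frac{\mu_1}H}\le\frac{12}b. \tag{12}$$
Hence $\varphi(t)$ and $H(|t|)$ change by at most a constant factor over any distance $2a$ inside $[-t_*,t_*]$.

Let $g$ be the restriction of $\varphi_a$ to $|t|\le t_*-a$, and let $f=\varphi_a-g$. By (12), $g(t)\le C(a/b)\varphi(t)\sqrt{\mu_1/H(|t|)}$. So
$$\int\frac{g^2}\varphi\le C\frac{a^2}{b^2}\mu_1\int_0^{t_*}\frac\varphi H\le C\frac{a^2}{b^2}\mu_1\ln n=Cc^2\mu_1.$$
For $|t|>t_*-a$, monotonicity gives $\varphi_a(t)\le\varphi(|t|-a)-\varphi(|t|+a)$. Using (11) at $t_*$, we get
$$\int f\le4a\,\varphi(t_*-2a)\le Ca\,\varphi(t_*)\le C\frac ab\mu_2\le Cc\,\mu_2.$$
For small $c$, both bounds in (7) follow. ◻
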